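# Stochastic Roadmaps for a Harmonic Well: Quasi-Polynomial Size Is Necessary and Sufficient for Uniformly Accurate Kinetics

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Roadmap Simulation (SRS) replaces the motion of a molecule by a Markov chain on finitely many conformations, and computes kinetic quantities at all of its nodes at once. Its authors asked for sampling strategies that would carry the method to high dimension. This paper determines how much any strategy can achieve for diffusion in an isotropic harmonic well with $d$ degrees of freedom. We require error at most $\varepsilon$ at every node, for all pairs of macrostates that are opposite half-spaces, at least a unit apart, with boundaries within a fixed distance of the energy minimum. For $d^{-1/20}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, the smallest such roadmap has $\exp(\Theta(\varepsilon^{-2}\log^2 d))$ nodes. The lower bound holds for the probability of folding alone and for the escape time alone, with arbitrary nodes, edges, and transition probabilities. The matching construction does not satisfy detailed balance. A second construction does, and is still quasi-polynomial for fixed $\varepsilon$. In comparison, $O(d/\varepsilon^2)$ nodes reproduce the Boltzmann probabilities of all half-spaces.

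**Key words:** stochastic roadmap, probability of folding ($P_{\rm fold}$), escape time, Markov state model, lower bound.

## 1 Introduction

Many properties of molecular motion are averages over a large number of pathways. Apaydin, Brutlag, Guestrin, Hsu, Latombe, and Varma [ABG+03] proposed to encode these pathways in a *roadmap*, a Markov chain whose states are sampled conformations. Once the roadmap is built, one linear system gives the probability of folding, or the escape time from a funnel, at every node. Their work leaves two questions open:

- They prove that the stationary distribution is accurate once the number of nodes is polynomial in the inverse error and in certain parameters of the landscape. Their applications, however, are kinetic. Is there a polynomial guarantee for kinetics?
- They expect uniform sampling to deteriorate as the dimension grows, and identify better sampling as their main algorithmic problem. How small can a roadmap be if it is built in the best possible way?

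We answer these questions for diffusion in an isotropic harmonic well, with half-space macrostates and worst-case error over nodes and queries (Definition 1). For $d^{-1/20}\le\varepsilon\le\varepsilon_0$, the least number of nodes is

$$N=\exp\big(\Theta(\varepsilon^{-2}\log^2 d)\big).\tag{1}$$

Thus no strategy reaches polynomial size in $d$, even at a fixed small error, with a known energy that has only one minimum. On the other hand, an accurate roadmap for this well can be far smaller than a mesh of the conformation space.

The closest earlier results are upper bounds for particular constructions. Sule, Evans, and Cameron [SEC23] give sharp error estimates for committors computed by target measure diffusion maps. They allow general energies and sampling densities, but their sample requirement is exponential in $d$. Error bounds for Markov state models [SNS10] and compressed chains [FL25] are expressed through projection or low-rank errors. Aznagulov [Azn26] studies the number of states in exact relaxation models given by reversible chains. Lower bounds for sampling, such as [GLR18], hide features of an unknown energy and so do not apply here. We know of no earlier superpolynomial lower bound for this well that covers all finite chains, and of no earlier quasi-polynomial construction with uniform kinetic accuracy.

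Our constructions adapt known devices. The first drives a finite moving average with a shift register, as in source coding [LG78]. The second uses the derandomized noisy hypercube of Barak et al. [BGH+12]. Both are checked through local moment conditions of the kind used by Kushner and Dupuis [KD01]. The lower bound is the main contribution. It is related in spirit to the connection between harmonic functions and the entropy of random walks [BDKY15].

Section 2 defines the model. Section 3 states the lower bound, and Section 4 gives the constructions. Section 5 discusses limitations and future work. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Molecular model

The conformation space is $\mathbb R^d$, with $d\ge2$, and the energy is $|x|^2/2$ in units of $k_BT$. The reference motion is the diffusion
$$dX=-X\,dt+\sqrt2\,dB,$$
which is the small-step limit of Metropolis Monte Carlo simulation. Its Boltzmann distribution is the standard Gaussian.

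A *query* is a triple $(\theta,a,b)$ with $|\theta|=1$, $-3\le a<b\le3$, and $b-a\ge1$. It defines the unfolded and folded macrostates
$$\mathcal U=\{x:\theta\cdot x\le a\},\qquad \mathcal F=\{x:\theta\cdot x\ge b\}.$$
The order parameter $y=\theta\cdot x$ is itself a diffusion, with generator $\mathcal Lf=f''-yf'$. Hence the probability of reaching $\mathcal F$ before $\mathcal U$ is
$$q_{a,b}(y)=\frac{S(y)-S(a)}{S(b)-S(a)},\qquad S(y)=\int_0^y e^{s^2/2}\,ds,$$
for $a\le y\le b$. We extend it by $0$ to the left and by $1$ to the right. The expected time $T_{a,b}(y)$ to escape from the slab between the macrostates solves $\mathcal LT=-1$ on $(a,b)$ and vanishes elsewhere.

### 2.2 Roadmaps

A *roadmap* consists of a Markov chain on $N$ nodes, a conformation $x(v)$ for each node $v$, and a time step $\tau>0$. We impose no rule on the transition probabilities, and several nodes may share a conformation.

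Given a query, let $\hat q_{a,b}(v)$ be the probability that the walk from $v$ enters $\mathcal F$ without first entering $\mathcal U$. Let $\hat T_{a,b}(v)$ be $\tau$ times the expected number of steps needed to enter $\mathcal U\cup\mathcal F$. These are the values that SRS obtains by first-step analysis.

**Definition 1.** A roadmap is *$\varepsilon$-accurate for $P_{\rm fold}$* if
$$|\hat q_{a,b}(v)-q_{a,b}(\theta\cdot x(v))|\le\varepsilon$$
for every node and every query. It is *$\varepsilon$-accurate for escape time* if the same holds for $\hat T$ and $T$. It is *$\varepsilon$-accurate at equilibrium* if it has a unique stationary distribution, and this distribution gives every half-space its Boltzmann probability to within $\varepsilon$.

Equilibrium accuracy is cheap. Half-spaces have VC dimension $d+1$, so $O(d/\varepsilon^2)$ equally weighted Boltzmann samples suffice [Tal94].

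### 2.3 Standard tools

The letters $c,C$ denote positive absolute constants that may change from line to line. We use three facts.

**Random directions.** If $\theta$ is uniform on the unit sphere of $\mathbb R^n$ and $z\in\mathbb R^n$, then
$$\mathbb P(|\theta\cdot z|>t|z|)\le2e^{-nt^2/2},\qquad \mathbb P\Big(|\theta\cdot z|\ge\frac{|z|}{2\sqrt n}\Big)\ge\frac3{16}.\tag{2}$$
The first bound is in [Bal97]. The second is the Paley–Zygmund inequality, since $\mathbb E(\theta\cdot z)^4\le3|z|^4/n^2$.

**Four-wise independence** [ABI86]. There is an explicit linear subspace $\mathcal B\subset\mathbb F_2^d$ of dimension $O(\log d)$ such that the coordinates of a uniform element of $\mathcal B$ are four-wise independent fair bits.

**Berry–Esseen theorem.** If independent centered variables $\xi_j$ have total variance $s^2$, then the distribution function of their sum is within $Cs^{-3}\sum_j\mathbb E|\xi_j|^3$ of that of $\mathcal N(0,s^2)$.

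## 3 The size of an accurate roadmap

Accuracy for escape time is essentially the stronger of the two kinetic requirements.

**Lemma 1.** *If a roadmap is $\varepsilon$-accurate for escape time, then its $P_{\rm fold}$ error is at most $C\varepsilon$ at every node, for every query with $a,b\in[-2,2]$.*

*Proof:* See Appendix A.

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $d^{-1/20}\le\varepsilon\le\varepsilon_0$. Every roadmap for the harmonic well that is $\varepsilon$-accurate for $P_{\rm fold}$, or $\varepsilon$-accurate for escape time, has*
$$N\ge\exp\big(c\,\varepsilon^{-2}\log^2d\big).$$

*Proof:* See Appendix B.

A roadmap has no memory other than its current node. The proof shows that this node must record many earlier random choices. Each factor in the exponent has its own source.

1. The walk cannot overshoot the boundary of a macrostate by much. It therefore makes on the order of $\varepsilon^{-2}$ sideways moves while a typical order parameter changes by a constant.
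2. Outside a small exceptional event, a move aligns with any prescribed direction with probability at most $d^{-c}$. It thus carries on the order of $\log d$ bits.
3. A move has length at least a power of $d$, and its trace decays at a bounded rate. It remains visible for on the order of $\log d$ such periods.

The third point needs care because $P_{\rm fold}$ values contain no unit of time. We obtain it by comparing nearby queries and using the strict convexity of $S$ on the positive axis.

Since nodes may share a conformation, Theorem 1 also covers chains with hidden states. For the same reason it applies to any energy $|x|^2/2+E'(z)$ with additional coordinates $z$, when the queries concern $x$.

## 4 Roadmap construction

### 4.1 A local criterion

**Lemma 2.** *Fix $C_0$. Suppose that, for every unit $\theta$ and every node $v$ with $y=\theta\cdot x(v)\in[-3,3]$, the one-step change $\Delta$ of the order parameter satisfies*
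$$|\mathbb E\Delta+\tau y|\le C_0\tau^{3/2},\qquad|\mathbb E\Delta^2-2\tau|\le C_0\tau^{3/2},\qquad\mathbb E\Delta^4\le C_0\tau^2.\tag{3}$$
*If $\tau$ is small enough, the roadmap is $O(\sqrt\tau)$-accurate for $P_{\rm fold}$ and for escape time. The constants depend only on $C_0$.*

*Proof:* See Appendix C.

The rate $\sqrt\tau$ is familiar from Euler schemes for killed diffusions [Gob00]. Condition (3) survives moving each conformation by at most $\tau^{3/2}$, so the conformations in both constructions below can be made distinct.

### 4.2 A roadmap of optimal size

**Theorem 2.** *For all $d\ge2$ and $0<\varepsilon\le1/2$, the harmonic well has an explicit roadmap that is $\varepsilon$-accurate for $P_{\rm fold}$, for escape time, and at equilibrium, with*
$$N\le\exp\big(C\varepsilon^{-2}\log d\,\log(d/\varepsilon)\big).$$

*Proof:* Let $\mathcal A\subset\{\pm1\}^d$ consist of the vectors $((-1)^{z_i})_{i\le d}$ with $z\in\mathcal B$. For uniform $g\in\mathcal A$ and unit $\theta$, the variable $\theta\cdot g$ has mean $0$, variance $1$, and fourth moment at most $3$.

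Put $L=\lceil\tau^{-1}\log(\sqrt{2d}/\tau)\rceil$. The nodes are the words $(g_1,\dots,g_L)\in\mathcal A^L$, with conformations
$$x=\sqrt{2\tau}\sum_{j=1}^L(1-\tau)^{j-1}g_j.$$
A step prepends a uniform letter $g$ and deletes $g_L$, so the underlying graph is a de Bruijn graph. The new conformation is
$$(1-\tau)x+\sqrt{2\tau}\,g-\sqrt{2\tau}(1-\tau)^Lg_L.$$
The last term has norm at most $\tau^{3/2}$. Hence (3) holds with an absolute $C_0$.

The chain is irreducible, with uniform stationary distribution. Under this distribution, $\theta\cdot x$ is a sum of independent centered variables. Their variances sum to $1+O(\tau)$, and their third absolute moments sum to $O(\sqrt\tau)$. By the Berry–Esseen theorem, the equilibrium error is $O(\sqrt\tau)$.

Finally, take $\tau=c\varepsilon^2$ and note that $\log N=O(L\log d)$. ∎

Theorems 1 and 2 together give (1).

### 4.3 A roadmap with detailed balance

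The roadmaps of [ABG+03] satisfy detailed balance, while the shift register does not. We can restore this property at the cost of a higher power of $\log d$.

**Theorem 3.** *For all $d\ge2$ and $0<\varepsilon\le1/2$, the harmonic well has an explicit roadmap with symmetric transition probabilities that is $\varepsilon$-accurate for $P_{\rm fold}$, for escape time, and at equilibrium, with*
$$\log N\le(C\log d)^{C\log(1/\varepsilon)}.$$

*Proof:* Let $L=2^k$, $p=2^{-k}$, and $\tau=2p$. Let $\mathcal D\subset\mathbb F_2^d$ be the span of all coordinatewise products of $k$ elements of $\mathcal B$. Then $\mathcal B\subset\mathcal D$ and $\dim\mathcal D\le(\dim\mathcal B)^k$.

The nodes are the tuples $(z_1,\dots,z_L)\in\mathcal D^L$, with conformations
$$x_i=L^{-1/2}\sum_{l=1}^L(-1)^{z_{l,i}}.$$
A step adds to each $z_l$, independently, a product $A_l$ of $k$ independent uniform elements of $\mathcal B$. This chain is symmetric and irreducible.

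The entries $A_{l,i}$ are four-wise independent Bernoulli variables with mean $p$. Moreover,
$$\Delta=\sum_{l,i}\alpha_{l,i}A_{l,i},\qquad\alpha_{l,i}=-2L^{-1/2}\theta_i(-1)^{z_{l,i}}.$$
Here $\sum\alpha_{l,i}=-2y$, $\sum\alpha_{l,i}^2=4$, and $\sum\alpha_{l,i}^4\le16p$. Thus $\Delta$ has mean $-\tau y$, variance $4p(1-p)$, and centered fourth moment at most $3(4p)^2+16p^2$. This gives (3).

At equilibrium, the $z_l$ are independent and uniform on $\mathcal D$. Each has four-wise independent fair coordinates, because $\mathcal B\subset\mathcal D$. The Berry–Esseen theorem gives equilibrium error $O(L^{-1/2})=O(\sqrt\tau)$.

Choose the least $k$ with $\tau\le c\varepsilon^2$. Then $k=O(\log(1/\varepsilon))$ and $\log_2N\le(2\dim\mathcal B)^k$. ∎

## 5 Conclusion and future work

For half-space queries in an isotropic harmonic well, equilibrium accuracy takes $O(d/\varepsilon^2)$ nodes. In the range of Theorem 1, uniform kinetic accuracy takes $\exp(\Theta(\varepsilon^{-2}\log^2d))$ nodes. Better sampling, better edge weights, and additional energy evaluations cannot close this gap, because the lower bound applies to the finished chain.

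The results have three limitations. First, the lower bound uses accuracy at every node and in every direction. We claim nothing for averaged errors, or for a roadmap built to answer one query. Second, the constants are not optimized, and the theorem gives no numerical information about models with a few dozen coordinates. Third, the upper bounds are specific to the isotropic well, and other landscapes may need many more nodes.

The main open problem is the cost of detailed balance. At a fixed small error, Theorems 1 and 3 place the optimal $\log N$ for reversible roadmaps between $\log^2d$ and a higher power of $\log d$. This question is close to that of shortening the code of [BGH+12].

## A Proof of Lemma 1

For every query, the left derivative $T_{a,b}'(b)$ is negative. Indeed, if it vanished, then $T''_{a,b}(b)=-1$ would make $T_{a,b}$ negative just to the left of $b$. By compactness, there is an absolute $\eta\in(0,1)$ such that $T_{a,b+\eta}'\le-\eta$ on $[b,b+\eta)$ for all queries with $a,b\in[-2,2]$.

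Write $T=T_{a,b+\eta}$. Then $T(b)\ge\eta^2$, $T\le T(b)$ on $[b,\infty)$, and $T=0$ on $(-\infty,a]$.

Let $y=\theta\cdot x(v)\in(a,b)$. Apply the strong Markov property at the exit from $(a,b)$, once to the diffusion and once to the roadmap:
$$T(y)-T_{a,b}(y)=q_{a,b}(y)\,T(b),$$
$$\hat T_{a,b+\eta}(v)-\hat T_{a,b}(v)\le\hat q_{a,b}(v)\,T(b)+\varepsilon.$$
The left sides differ by at most $2\varepsilon$. Hence $\hat q_{a,b}(v)\ge q_{a,b}(y)-3\varepsilon/\eta^2$. The mirrored query $(-\theta,-b,-a)$ gives the opposite bound. At nodes outside the slab, the error is zero. ∎

## B Proof of Theorem 1

By Lemma 1, it suffices to treat a roadmap whose $P_{\rm fold}$ error is at most $\varepsilon$ for queries with $a,b\in[-2,2]$. Write $v_t$ for the walk and $X_t=x(v_t)$. Let $\Pi_W$ denote orthogonal projection onto a subspace $W$.

We will fix absolute constants $\gamma$, $K$, and $\delta$. Constants written $C$ do not depend on them. We choose $\varepsilon_0$ last, so we may assume that $\varepsilon\le\delta^2$ and that $d\ge\varepsilon_0^{-20}$ is as large as needed.

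### B.1 One order parameter

Let $\bar S(y)=S(\max(-2,\min(y,2)))$. This function is bounded and Lipschitz.

**Lemma 3.** *Let $0.9\le|\theta|\le1.1$, $Y_t=\theta\cdot X_t$, and $|b|\le0.9$. Then $Y$ leaves $(-1,1)$ almost surely, and the following hold.*

*(a) If $\sigma$ is a stopping time and $|Y_t|<1$ for $t<\sigma$, then*
$$|\mathbb E\bar S(Y_\sigma)-\bar S(Y_0)|\le C\big(\varepsilon+\big||\theta|-1\big|\big).$$

*(b) If $Y_0<b$, $\sigma$ is a stopping time, and $-1<Y_t<b$ for $t<\sigma$, then*
$$\mathbb E\min\{(Y_\sigma-b)_+,1\}\le C\varepsilon.$$

*(c) If $Y_0<b$ and $0<\ell\le1/2$, then $Y$ enters $(-\infty,b-\ell]$ before $[b,\infty)$ with probability at most $C(b-Y_0+\varepsilon)/\ell$.*

*The mirror images of (b) and (c) also hold.*

*Proof:* Normalizing $\theta$ changes $\bar S(\theta\cdot x)$ by at most $C\big||\theta|-1\big|$, uniformly in $x$. It therefore suffices to treat $|\theta|=1$, with $|b|\le1$, $\ell\le1$, and the bounds $\pm1$ on $Y_t$ relaxed to $\pm2$.

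By the queries $(\pm\theta,-2,2)$, the walk leaves $(-2,2)$ with probability at least $1-2\varepsilon$ from every node. As the chain is finite, it leaves almost surely.

Until then, $\hat q_{-2,2}(v_t)$ is a bounded martingale. It is within $\varepsilon$ of $q_{-2,2}(Y_t)$, which is an affine function of $\bar S(Y_t)$. This proves (a).

For (b), we may assume $Y_0>-2$. Let $\sigma_b$ be the exit time from $(-2,b)$. Then
$$\mathbb E\bar S(Y_{\sigma_b})-S(-2)=\hat q_{-2,b}(v_0)\,(S(b)-S(-2))+\mathbb E\big(\bar S(Y_{\sigma_b})-S(b)\big)_+.$$
By (a), the left side is $S(Y_0)-S(-2)+O(\varepsilon)$. By accuracy, so is the first term on the right. The last term is therefore $O(\varepsilon)$. Now use $S'\ge1$ and the fact that $\sigma=\sigma_b$ whenever $Y_\sigma\ge b$.

For (c), stop the nonnegative martingale $1-\hat q_{-2,b}(v_t)$ when $Y$ leaves $(b-\ell,b)$. It starts at no more than $C(b-Y_0)+\varepsilon$. On the event in question, it ends at no less than $c\ell-\varepsilon$. Optional stopping gives the bound.

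Replacing $\theta$ by $-\theta$ gives the mirror images. ∎

### B.2 Confinement in all other directions

While one order parameter stays in a short interval, the walk can neither forget its position nor move far within a prescribed subspace.

**Lemma 4.** *There is an absolute $C_1$ such that the following holds for all sufficiently small $\delta$. Let $x=X_0$ satisfy $|x|\ge1/\delta$, and let $\theta$ be a unit vector with $|\theta\cdot x|<\delta$. Put*
$$\sigma=\min\{t:|\theta\cdot X_t|\ge\delta\},\qquad\lambda_t=\frac{x\cdot X_t}{|x|^2}.$$
*Let $W\subset x^\perp$ be a subspace of dimension at most $k$, where $k\ge1$. With probability at least $1-C_1\delta$,*
$$\tfrac34\le\lambda_t\le\tfrac54\quad\text{and}\quad|\Pi_WX_t|\le\sqrt k/\delta\qquad\text{for all }t\le\sigma.\tag{4}$$

*Proof:* Fix $w\perp x$ with $|w|\le\delta$. Put
$$y_t=\theta\cdot X_t,\qquad\zeta_t=w\cdot X_t,\qquad A_t^\pm=y_t+\lambda_t/2\pm\zeta_t.$$
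Each of $A^+$, $A^-$, and $y+\lambda/4$ is a linear function of $X$ whose coefficient vector has norm within $2\delta$ of $1$.

Let $\sigma'\le\sigma$ be the first time at which $|y_t|\ge\delta$ or one of $|A_t^\pm-\frac12|$ is at least $\frac1{16}$. Let $G$ be the event that
$$|y_{\sigma'}|\le2\delta\quad\text{and}\quad|A^\pm_{\sigma'}-\tfrac12|\le\tfrac1{16}+\delta\ \text{ for both signs}.$$
Lemma 3(b) and Markov's inequality give $\mathbb P(G^c)\le C\varepsilon/\delta\le C\delta$. Since $\lambda=A^++A^--2y$ and $2\zeta=A^+-A^-$, we have
$$|\lambda_t-1|\le\tfrac14,\qquad|\zeta_t|\le\tfrac18\tag{5}$$
for all $t<\sigma'$. On $G$, this also holds at $t=\sigma'$.

Consider the bounded Lipschitz function
$$\Psi(y,\lambda,\zeta)=\bar S(y+\lambda/2+\zeta)+\bar S(y+\lambda/2-\zeta)-4e^{3/32}\,\bar S(y+\lambda/4).$$
In the region (5),
$$\partial_\lambda\Psi(0,\lambda,0)=e^{\lambda^2/32}\big(e^{3\lambda^2/32}-e^{3/32}\big).$$
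This derivative has the sign of $\lambda-1$ and magnitude at least $c|\lambda-1|$. In the same region, $\lambda/2-|\zeta|\ge1/4$. Since $S''\ge1/4$ on $[1/4,\infty)$, we get $\Psi(0,\lambda,\zeta)-\Psi(0,\lambda,0)\ge\zeta^2/4$. Consequently,
$$\Psi(0,\lambda,\zeta)-\Psi(0,1,0)\ge c\big((\lambda-1)^2+\zeta^2\big).\tag{6}$$

By Lemma 3(a), the expectation of $\Psi$ changes by at most $C\delta$ between times $0$ and $\sigma'$. The initial point is $(y_0,1,0)$. Replacing $y_0$ by $0$, replacing $y_{\sigma'}$ by $0$ on $G$, and discarding $G^c$ each cost at most $C\delta$. Thus (6) gives
$$\mathbb E\big[\big((\lambda_{\sigma'}-1)^2+\zeta_{\sigma'}^2\big)\mathbf 1_G\big]\le C\delta.$$
On $G$, an exit of $A^+$ or $A^-$ at time $\sigma'$ requires
$$|\lambda_{\sigma'}-1|/2+|\zeta_{\sigma'}|\ge\tfrac1{16}-2\delta\ge\tfrac1{32}.$$
This has probability at most $C\delta$. Hence, with probability at least $1-C\delta$, we have $\sigma'=\sigma$ and (5) holds for all $t\le\sigma$. This proves the claim about $\lambda$.

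If $W\ne\{0\}$, choose $w$ uniformly on the sphere of radius $\delta$ in $W$, independently of the walk. Suppose that $|\Pi_WX_t|>\sqrt k/\delta$ for some $t\le\sigma$. Given the walk, (2) shows that $|\zeta_t|>1/2$ at the first such $t$ with probability at least $3/16$. This violates (5). So the supposition has probability at most $C\delta$. ∎

### B.3 Epochs and blocks

We may assume $\log N\le d^{0.11}$. Otherwise the theorem already holds, since $\varepsilon^{-2}\le d^{0.1}$.

For nodes $p,p'$, let $m(p,p')$ be the component of $x(p')$ orthogonal to $x(p)$. By (2) and a union bound over $N^2$ pairs, each node $v$ has a unit vector $\theta_v\perp x(v)$ such that
$$|\theta_v\cdot m(p,p')|\le d^{-0.44}|m(p,p')|\qquad\text{for all }p,p'.\tag{7}$$
Likewise, some unit $\theta$ satisfies $|\theta\cdot x(p)|\le d^{-0.44}|x(p)|$ for all $p$. Since $\theta\cdot X_t$ leaves $(-1,1)$, some node has $|x(p)|\ge d^{0.44}$.

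An *epoch* starts at a node $v$ with $|x(v)|\ge d^{0.43}$. It ends at the first time $\sigma$ at which $|\theta_v\cdot X_t|\ge\delta$. Put $D=d^{0.3}$. We divide the epoch into *blocks* at the times $s_0=0$ and
$$s_{j+1}=\min\{t>s_j:\ |m(v_{s_j},v_t)|\ge D\ \text{ or }\ t=\sigma\}.$$
A block is *complete* if it ends before $\sigma$.

At the start of every block, $|X|\ge D\ge1/\delta$ and $|\theta_v\cdot X|<\delta$. By the strong Markov property, Lemma 4 can therefore be applied afresh there, with the same terminal time $\sigma$.

**Lemma 5.** *There is $c_1=c_1(\delta)\in(0,1]$ such that an epoch has at least $n=\lfloor c_1\varepsilon^{-2}\rfloor$ complete blocks with probability at least $0.98-C_1\delta$.*

*Proof:* Put $u=x(v)/|x(v)|^2$, $y_t=\theta_v\cdot X_t$, $\lambda_t=u\cdot X_t$, and $r=K\varepsilon$, where $K\ge1$. A *level* is a number $\nu\in\{10r,20r,\dots\}$ with $\nu\le\gamma\delta$. For a fixed level, Lemma 3 applies to
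$$Z_t=y_t-\nu\lambda_t=(\theta_v-\nu u)\cdot X_t,\qquad Z_0=-\nu.$$

Divide the walk into alternating phases. A *rise* lasts until $Z\ge r$, and a *fall* lasts until $Z\le0$. A rise *fails* if $Z\le-\delta/2$ occurs first, and a fall fails if $Z\ge\delta/2$ occurs first. A phase may fail at its starting time. We stop at the first failure.

By Lemma 3(b), the overshoot $O$ of a phase beyond its target satisfies $\mathbb E\min(O,1)\le C\varepsilon$. By Lemma 3(c), a phase that starts at $Z=z$ fails with probability at most $C(\min(|z|,1)+r)/\delta$.

Let $M=\lfloor\gamma\delta/r\rfloor$. The probability of a failure in the first $2M+1$ phases is then at most
$$C(\nu+Mr)/\delta\le C\gamma.$$
Among the first $M$ falls, the expected number with overshoot at least $r$ is at most $CM/K$.

Fix $\gamma$ small and $K$ large. With probability at least $0.99$, at least $M/2$ falls then end with $-r<Z\le0$ before $|Z|$ reaches $\delta/2$. In that case we call the level *productive* and *mark* these ending times. By Markov's inequality, at least half of the levels are productive with probability at least $0.98$.

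Assume this event, and assume also that $3/4\le\lambda_t\le5/4$ for $t\le\sigma$. At every level,
$$|Z_\sigma|\ge\delta-5\gamma\delta/4\ge\delta/2,$$
so all marked times precede $\sigma$.

Consider the ratio $\rho_t=y_t/\lambda_t=\nu+Z_t/\lambda_t$. At a marked time of level $\nu$, it lies in $(\nu-4r/3,\nu]$. Between two marked times of that level, it reaches at least $\nu+4r/5$. The windows of different levels are more than $8r$ apart. Thus all marked times are distinct, and $\rho$ varies by at least $4r/5$ over any interval containing two of them.

On the other hand, let $s_j\le t<s_{j+1}$ and $m=m(v_{s_j},v_t)$. Then $|m|<D$, and $X_t-m$ is a multiple of $X_{s_j}$. Hence
$$\lambda_t(\rho_t-\rho_{s_j})=\theta_v\cdot m-\rho_{s_j}\,u\cdot m.$$
Using (7), $|u|\le d^{-0.43}$, and $|\rho_{s_j}|\le1$, we obtain
$$|\rho_t-\rho_{s_j}|\le3d^{-0.13}<r/4.$$
So each interval $[s_j,s_{j+1})$ contains at most one marked time. There are therefore at least $\frac M4\lfloor\gamma\delta/(10r)\rfloor$ blocks, and all but the last are complete. Since $r=K\varepsilon$, the lemma follows. ∎

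Next we show that the direction of a block is hard to predict. Put $k=\lfloor d^{0.1}\rfloor$ and $R=\sqrt k/\delta$.

**Lemma 6.** *Consider a block that starts at $p$, in an epoch that started at $v$. Let $p'$ be its random final node. There is a set $B(v,p)$ of nodes with $\mathbb P(p'\in B(v,p))\le C_1\delta$ such that, for every unit $f\perp x(p)$,*
$$\mathbb P\big(p'\notin B(v,p),\ |f\cdot m(p,p')|>R\big)\le1/k.\tag{8}$$

*Proof:* Begin with $B$ empty. While some $f$ violates (8), add to $B$ all nodes $p'$ with $|f\cdot m(p,p')|>R$. Each round adds probability greater than $1/k$, so there are fewer than $k$ rounds.

Let $W$ be the span of the chosen vectors. It has dimension less than $k$, and every $p'\in B$ has $|\Pi_Wx(p')|>R$. Lemma 4, applied at $p$, bounds the probability of $B$ by $C_1\delta$. ∎

### B.4 Counting the nodes

For a complete block from $p$ to $p'$, let $e=m(p,p')/|m(p,p')|$ be its *direction*. Call the block *good* if

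- (G1) $p'\notin B(v,p)$;
- (G2) $e\cdot X_\sigma\ge D/2$;
- (G3) $X_\sigma$ is within distance $\sqrt d/\delta$ of the line $\mathbb R\,x(p)$.

Lemma 6 controls (G1). Lemma 4 at $p$, with $W=x(p)^\perp$, controls (G3). For (G2), apply Lemma 4 at $p'$, with $W$ spanned by the component of $e$ orthogonal to $x(p')$. Since $e\cdot x(p')\ge D$, conclusion (4) gives
$$e\cdot X_\sigma\ge3D/4-1/\delta\ge D/2.$$
Thus a given block is complete but not good with probability at most $3C_1\delta$.

Let $H=\lfloor(\log d)/200\rfloor$, so that $6^H\le d^{0.01}$. Start at a node of norm at least $d^{0.44}$. Run up to $H$ consecutive epochs, continuing only while they are *successful*. An epoch that starts at conformation $x$ is successful if:

1. Its first $n$ blocks are complete, and at least half of them are good.
2. Conclusion (4) holds for $W=x^\perp$, with dimension bound $d$.
3. Conclusion (4) holds for $W=\Pi_{x^\perp}W_0$, with dimension bound $nH$. Here $W_0$ is the span of the directions of the first $n$ blocks of all earlier epochs.

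A successful epoch ends at a conformation of norm at least $\frac34|x|$. So every epoch starts at norm at least $d^{0.43}$, as required.

By Lemmas 4 and 5 and Markov's inequality, an epoch fails with conditional probability at most $0.02+9C_1\delta$. Fix $\delta$ small enough that this is at most $1/2$. Then
$$\mathbb P(\text{all }H\text{ epochs are successful})\ge2^{-H}.\tag{9}$$

Assume this event, and let $\omega$ be the final node. Take a good block among the first $n$ of its epoch, running from $p$ to $p'$ with direction $e$. Every later epoch sends its initial conformation $x$ to $\lambda x+z$, where
$$\tfrac34\le\lambda\le\tfrac54,\qquad|z|\le\sqrt d/\delta,\qquad|e\cdot z|\le\sqrt{nH}/\delta\le d^{0.06}.$$
Since $2^{-H}D\ge d^{0.29}$, induction from (G2) and (G3) gives
$$e\cdot x(\omega)\ge2^{-H}D,\qquad|m(p,\omega)|\le3^H\sqrt d/\delta.$$
As $e\perp x(p)$, we have $e\cdot m(p,\omega)=e\cdot x(\omega)>0$. The unit vector $f(p,\omega)=m(p,\omega)/|m(p,\omega)|$ is therefore defined, and
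$$f(p,\omega)\cdot m(p,p')\ge\frac{\delta D^2}{6^H\sqrt d}\ge\delta d^{0.09}>R.\tag{10}$$
So at least $nH/2$ of the $nH$ blocks under consideration satisfy both (G1) and (10).

Now fix a node $\omega$ and a set $I$ of at least $nH/2$ block indices in advance. When a block starts, the vector $f(p,\omega)$ is already determined; if it is undefined, we count (10) as false. By (8), the block satisfies (G1) and (10) with conditional probability at most $1/k$. Whether it does so is known when the block ends. Hence all blocks in $I$ occur and satisfy both conditions with probability at most $k^{-nH/2}$.

Summing over $\omega$ and $I$, and comparing with (9), we find
$$2^{-H}\le N\,2^{nH}\,k^{-nH/2}.$$
Therefore
$$\log N\ge nH\big(\tfrac12\log k-\log2\big)-H\log2\ge c\,\varepsilon^{-2}\log^2d.\qquad∎$$

## C Proof of Lemma 2

In this appendix, constants may depend on $C_0$. Put $h=\sqrt\tau$ and $Y_t=\theta\cdot x(v_t)$. Assume $Y_0\in(a,b)$, and let $\sigma$ be the exit time from $(a,b)$.

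Extend the restrictions of $q_{a,b}$ and $T_{a,b}$ to $[a,b]$ to functions $\tilde q,\tilde T$ on $\mathbb R$ with $C^3$ norms bounded uniformly over queries. For either function $f$, Taylor's formula and (3) give
$$\mathbb E[f(Y_{t+1})-f(Y_t)\mid v_t]=\tau\mathcal Lf(Y_t)+O(\tau^{3/2})\qquad(t<\sigma).$$
Taking $f=\tilde T$ and summing up to $\min(\sigma,j)$, with $j\to\infty$, shows that $\mathbb E\sigma\le C/\tau$. Summing up to $\sigma$ then gives
$$\mathbb E\tilde q(Y_\sigma)=q_{a,b}(Y_0)+O(h),\qquad\tau\,\mathbb E\sigma=T_{a,b}(Y_0)-\mathbb E\tilde T(Y_\sigma)+O(h).$$
The extensions are Lipschitz. It therefore suffices to prove $\mathbb E(Y_\sigma-b)_+=O(h)$, as the other endpoint is symmetric.

For a large constant $B$, put
$$w_t=B+\frac{b-Y_t}h,\qquad\xi_t=\frac{Y_{t+1}-Y_t}h,\qquad\chi(w)=-\frac1{\max(w,B/2)}.$$
Then $w_{t+1}=w_t-\xi_t$. Before $\sigma$ we have $w_t\ge B$, and the conditional moments satisfy $|\mathbb E\xi_t|\le Ch$, $\mathbb E\xi_t^2\ge1$, and $\mathbb E\xi_t^4\le C$.

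For $w\ge B$ and every real $\xi$,
$$\chi(w-\xi)\le-\frac1w-\frac\xi{w^2}-\frac{\xi^2}{w^3}+\frac{14|\xi|^3}{w^4}.$$
When $|\xi|\le w/2$, this follows by expanding $1/(w-\xi)$. Otherwise the right side is nonnegative and the left side is negative.

For $B$ large, the conditional mean increment of $\chi(w_t)$ is thus at most
$$\frac{Ch}{w_t^2}-\frac1{2w_t^3}\le C'h^3-\frac1{4w_t^3}.$$
Since $\chi$ is bounded and $\mathbb E\sigma\le C/h^2$, summation gives $\mathbb E\sum_{t<\sigma}w_t^{-3}=O(1)$.

Finally, $(\xi-w)_+\le\xi^4/w^3$ for $w>0$. Hence
$$\mathbb E(Y_\sigma-b)_+\le Bh+h\,\mathbb E\sum_{t<\sigma}(\xi_t-w_t)_+\le Bh+Ch\,\mathbb E\sum_{t<\sigma}w_t^{-3}=O(h).\qquad∎$$

## References

[ABG+03] M. S. Apaydin, D. L. Brutlag, C. Guestrin, D. Hsu, J.-C. Latombe, and C. Varma. Stochastic roadmap simulation: an efficient representation and algorithm for analyzing molecular motion. *J. Comput. Biol.* 10, 2003.

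[ABI86] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

[Azn26] M. Aznagulov. How many states does an exact relaxation model need? Sharp state complexity and geometric obstructions for reversible chains. arXiv:2611.27406, 2026.

[Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[BDKY15] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43, 2015.

[BGH+12] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. *FOCS*, 2012. arXiv:1111.0405.

[FL25] M. Fornace and M. Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918, 2025.

[GLR18] R. Ge, H. Lee, and A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*, 2018.

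[Gob00] E. Gobet. Weak approximation of killed diffusion using Euler schemes. *Stochastic Process. Appl.* 87, 2000.

[KD01] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, 2001.

[LG78] Y. Linde and R. M. Gray. A fake process approach to data compression. *IEEE Trans. Commun.* 26, 1978.

[SEC23] S. Sule, L. Evans, and M. Cameron. Sharp error estimates for target measure diffusion maps with applications to the committor problem. arXiv:2312.14418, 2023.

[SNS10] M. Sarich, F. Noé, and C. Schütte. On the approximation quality of Markov state models. *Multiscale Model. Simul.* 8, 2010.

[Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22, 1994.
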